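# How Many Centroids Does a Delayed Client Need? Tight Bounds for Weight Clustering under Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight clustering lets a federated client send a model as a table of $k$ centroids and one index per weight. We determine how many centroids an efficient algorithm needs in order to match the best $k$-centroid model, for a smooth, strongly convex loss on $\mathbb R^d$ with condition number $\kappa$. Matching means attaining that model's excess loss up to a factor $1+\varepsilon$ and an arbitrarily small additive error. A deterministic algorithm using exact gradients and scalar $k$-means succeeds with $O(k\min\{\kappa,\sqrt{\kappa\log(2d/k)}\})$ centroids. For large $\kappa$, $d/k\ge\kappa$, and $k$ part of the input, this is optimal unless P = NP. If a neighbor supplies a table and the goal is to match the best model on it, the threshold becomes $(\pi/\sqrt{12}+o(1))(k-1)\sqrt\kappa$ as $\kappa\to\infty$. This leading constant is also optimal unless P = NP. Both lower bounds hold for quadratic losses whose full-precision minimizer is given.

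## 1 Introduction

A client that joins a decentralized learning system late must fit its own data and produce a model that is cheap to send. The DFedCAD framework of Bai, Dong, and Qin (2025) uses weight clustering for both tasks. Clients exchange centroid tables and indices, and a delayed client pulls its weights toward the centroids of its neighbors.

The convergence theorem for DFedCAD assumes smooth, strongly convex losses and bounds the gradient at the network average. It makes no comparison with the best clustered model, and it does not quantify the value of a neighbor's centroids. Such a comparison is difficult because choosing the table and the indices is a combinatorial problem, even when the loss is convex. A natural remedy is to allow a larger table, at the price of longer indices. We therefore ask:

> *How many centroids does an efficient client need to match the best $k$-centroid model, and how many does a neighbor's table save?*

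We answer both questions in the worst case over smooth, strongly convex losses. Our contributions are:

- **An algorithm.** Centroid Mixing matches the best $k$-centroid model with $O(k\min\{\kappa,\sqrt{\kappa\log(2d/k)}\})$ centroids. Its convergence rate does not depend on $d$ or $k$.
- **A matching lower bound.** For large $\kappa$, $d/k\ge\kappa$, and $k$ part of the input, a small constant fraction of this budget makes even a factor-2 approximation NP-hard.
- **A sharp threshold for a supplied table.** The same algorithm matches the best model on a given table with $(\pi/\sqrt{12}+o(1))(k-1)\sqrt\kappa$ centroids as $\kappa\to\infty$. Achieving any smaller leading constant is NP-hard.

## 2 Related Work

### 2.1 Weight Clustering and Quantized Training

Learned tables appear in Deep Compression (Han, Mao, and Dally 2016), the learning-compression method (Carreira-Perpiñán and Idelbayev 2017), and differentiable $k$-means (Cho et al. 2022). Roulet et al. (2015) study regression over vectors with few distinct entries, using projected gradient steps with a clustering projection.

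For quantized training, Li et al. (2017) prove error floors governed by the grid spacing. Counathe et al. (2026) bound the final loss through a reconstruction error. The algorithms closest to ours are ProxConnect (Dockhorn et al. 2021), which derives from generalized conditional gradients, and PARQ (Jin et al. 2025), which converges for a convex regularized objective. Our benchmark is instead the global optimum of the discrete problem. To our knowledge, the number of centroids needed to match it efficiently had not been determined, for either learned or supplied tables.

### 2.2 Relaxed Budgets and Hardness of Approximation

In sparse optimization, enlarging the support by a factor $O(\kappa)$ suffices (Axiotis and Sviridenko 2021). Lin, Mirrokni, and Woodruff (2026) rule out any smaller power of $\kappa$ under a small-set expansion hypothesis. Clustering differs because one centroid can serve arbitrarily many weights.

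Our upper bounds use several classical tools:

- convexification by the smallest curvature (Hammer and Rubin 1970) and conditional gradients (Frank and Wolfe 1956);
- Maurey's sampling argument (Pisier 1981) and exponential grids (Har-Peled and Mazumdar 2004);
- subtractive dither and cube-root allocation of levels (see Gray and Neuhoff 1998).

Our reductions use the subspace encoding of Smooth Label Cover, and its combination with the central limit theorem, from Guruswami et al. (2012) and Briët, Regev, and Saket (2015). The new ingredients are the rounding bounds of Proposition 1 and the two constructions that match them.

## 3 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R$ be the delayed client's loss, with minimum $f^*$. Let $\mathcal Q_k$ be the set of vectors with at most $k$ distinct entries, where $2\le k\le d$. We consider two benchmark sets $S$:

- **Learned table:** $S=\mathcal Q_k$.
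- **Supplied table:** $S=\mathcal C^d$, where $\mathcal C\subset\mathbb R$ consists of $k$ centroids received from a neighbor.

Write $\Delta(S)=\min_S f-f^*$. An algorithm *matches $S$ with $K$ centroids* if, for any $\varepsilon,\xi>0$, it returns $q\in\mathcal Q_K$ with

$$f(q)-f^*\le(1+\varepsilon)\Delta(S)+\xi. \tag{1}$$

The output may use its own table. The algorithm is *efficient* if, for fixed $\varepsilon$ and condition number, its running time is polynomial in the input size and $\log(1/\xi)$. Up to rounding, the overhead in index length is $\log_2(K/k)$ bits per weight.

We write $\Pi_S$ for a Euclidean projection onto $S$, with ties broken arbitrarily. Projection onto $\mathcal C^d$ is nearest-centroid rounding. Projection onto $\mathcal Q_k$ is scalar $k$-means, which dynamic programming solves exactly in polynomial time (Wu 1991).

## 4 Training Clustered Models via Centroid Mixing

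**Algorithm 1: Centroid Mixing**

**Require:** benchmark $S$, initial model $x_0\in S$, budget $K$, step $\gamma$, rounds $T$, curvature bounds $\mu\le L$.

1. For $t=0,\dots,T-1$:
   - $y_t\gets\Pi_S\big(x_t-\nabla f(x_t)/\mu\big)$
   - $x_{t+1}\gets(1-\gamma)x_t+\gamma y_t$
2. Return $q=\Pi_{\mathcal Q_K}\big(x_T-\nabla f(x_T)/L\big)$.

### 4.1 Overview of Centroid Mixing

Each round takes a long gradient step, clusters the result, and mixes it into the current model. The iterate $x$ is therefore the mean of a distribution on $S$. If $V$ is the total variance of that distribution, the algorithm drives $f(x)+\mu V/2$ down to approximately $\min_S f$ or below.

By smoothness, an unbiased rounding of $x$ with variance $V'$ raises the expected loss by at most $LV'/2$. It therefore suffices to find a rounding with variance $V/\kappa$, where $\kappa=L/\mu$. The rounding is used only in the analysis, because the final clustering step inherits its guarantee.

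### 4.2 Variance-Reducing Rounding

For a sufficiently large absolute constant $C_0$, define

$$K_{\rm learn}=\min\Big\{\lceil\kappa\rceil(k-1)+1,\ C_0k\sqrt{\kappa\log(2d/k)}\Big\},$$

$$K_{\rm table}=(k-1)\Big(\pi\sqrt{\kappa/12}+C_0\kappa^{1/6}\Big).$$

**Proposition 1 (Rounding).** *Let $\kappa\ge1$. Let $y$ be a finitely supported random vector in $S$, with mean $x$ and $V=\mathbb E\|y-x\|^2$. There is a random vector $\tilde q$ with*

$$\mathbb E\tilde q=x,\qquad \mathbb E\|\tilde q-x\|^2\le V/\kappa$$

*that always has at most $K_{\rm learn}$ distinct entries if $S=\mathcal Q_k$, and at most $K_{\rm table}$ if $S=\mathcal C^d$.*

Averaging $m$ arbitrary $k$-centroid models can create $k^m$ values. The main step is to rearrange the models so that they are all monotone in a common order, keeping their mean and not increasing their variance. An average of $m$ of them then has at most $m(k-1)+1$ values. The proof is in Appendix A.

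### 4.3 Convergence Analysis of Centroid Mixing

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz and can be evaluated exactly.

**Assumption 2 (Strong Convexity).** The loss $f$ is $\mu$-strongly convex, with $\mu>0$ and $\kappa=L/\mu$.

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1$, and set $\gamma=\varepsilon/(8\kappa^2)$. Suppose that either $S=\mathcal Q_k$ and $K\ge K_{\rm learn}$, or $S=\mathcal C^d$ and $K\ge K_{\rm table}$. Then Algorithm 1 returns $q\in\mathcal Q_K$ with*

$$f(q)-f^*\le(1+\varepsilon)\Delta(S)+e^{-\varepsilon T/(16\kappa^2)}\big(f(x_0)-f^*\big).$$

The proof is in Appendix B. For rational quadratic inputs, each round lengthens the stored numbers by polynomially many bits, so the algorithm is efficient in the bit model.

The proof also covers a separate table for each layer, since projections and variances decompose over layers. Including a centroid at zero, as DFedCAD does, costs at most one more table entry.

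## 5 Optimality of the Centroid Budgets

### 5.1 Main Hardness Results

A *$\kappa$-quadratic* is a loss $f(x)=(x-w)^\top H(x-w)$, given by a rational vector $w$ and a rational symmetric matrix $H$ with $I\preceq H\preceq\kappa I$. This is the form of the layerwise objective in post-training quantization. Each instance below also includes a rational threshold $\theta>0$.

**Theorem 2 (Learned Table).** *There are absolute constants $c,\kappa_0>0$ with the following property. Fix integers $D\ge\kappa\ge\kappa_0$. Given $k$ and a $\kappa$-quadratic in dimension $d=Dk$, it is NP-hard to distinguish*

$$\min_{\mathcal Q_k}f\le\theta\qquad\text{from}\qquad\min_{\mathcal Q_K}f>2\theta,$$

*where $K=\big\lfloor ck\min\{\kappa,\sqrt{\kappa\log D}\}\big\rfloor$.*

**Theorem 3 (Supplied Table).** *For every $\delta\in(0,1)$ there is $\kappa_0(\delta)$ with the following property. Fix integers $\kappa\ge\kappa_0(\delta)$ and $k\ge2$, and let $\mathcal C=\{0,2,\dots,2(k-1)\}$. Given a $\kappa$-quadratic, with $d$ part of the input, it is NP-hard to distinguish*

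$$\min_{\mathcal C^d}f\le\theta\qquad\text{from}\qquad\min_{\mathcal Q_K}f>(1+\delta)\theta,$$

*where $K=\big\lfloor(1-\delta)(k-1)\pi\sqrt{\kappa/12}\big\rfloor$.*

Since $f^*=0$, an algorithm satisfying (1) with small $\varepsilon$ and $\xi/\theta$ would distinguish the two cases. No efficient algorithm therefore matches $S$ with these budgets unless P = NP. The proofs are in Appendices C–E.

### 5.2 Consequences for Delayed Clients

Table 1 combines the three theorems.

| Benchmark | Centroids necessary and sufficient | Extra bits per index, up to $O(1)$ |
|---|---|---|
| Supplied table | $(\pi/\sqrt{12}+o(1))(k-1)\sqrt\kappa$ | $\frac12\log_2\kappa$ |
| Learned table, $\kappa\le d/k\le2^\kappa$ | $\Theta\big(k\sqrt{\kappa\log(d/k)}\big)$ | $\frac12\log_2\kappa+\frac12\log_2\log(d/k)$ |
| Learned table, $d/k\ge2^\kappa$ | $\Theta(k\kappa)$ | $\log_2\kappa$ |

*Table 1: Worst-case budgets for efficient algorithms at large $\kappa$, assuming P ≠ NP. The first row ranges over all $d$. In the other rows, $k$ is part of the input.*

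Suppose a neighbor holds a $k$-centroid model that fits the newcomer's data well. From the table alone, without any indices, the newcomer can match that model with $O(k\sqrt\kappa)$ centroids. Without the table, it can need more by a factor of order $\sqrt{\min\{\kappa,\log(d/k)\}}$. Sharing centroids thus has a provable computational benefit, even for a client that knows its loss completely. With several neighbors, the client can run Algorithm 1 on each table and keep the best output.

## 6 Conclusion

For smooth, strongly convex losses with large condition number, Centroid Mixing uses the optimal number of centroids unless P = NP. The budget is tight in its leading constant for supplied tables. It is tight up to a constant factor for learned tables when $d/k\ge\kappa$ and $k$ is part of the input. These are worst-case statements, and the constants in Theorem 2 are far from practical values. Stochastic gradients and nonconvex losses are not covered.

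## Appendix A: Proof of Proposition 1

*Stochastic rounding* of $x\in[a,b]$ returns $a$ or $b$ with mean $x$. Its variance is $(x-a)(b-x)\le(b-a)^2/4$.

### A.1 Learned Tables: The Dimension-Free Bound

Order the coordinates so that $x_1\le\dots\le x_d$.

**Lemma 1.** *There is a random $y'\in\mathcal Q_k$ with $y'_1\le\dots\le y'_d$, $\mathbb Ey'=x$, and $\mathbb E\|y'-x\|^2\le V$.*

*Proof.* Let $\mathcal T$ be the random set of entries of $y$. For $a\in\mathbb R$, let $P^-(a)\le P^+(a)$ be the smallest and largest of the points of $\mathcal T$ nearest to $a$. Draw an independent $U$ uniformly from $(0,1)$. For $u\in[0,1]$, set $P(a,u)=P^+(a)$ if $U<u$, and $P(a,u)=P^-(a)$ otherwise.

For every outcome, $P$ is nondecreasing in the lexicographic order on $(a,u)$. Its expectation is a step function of $a$ with finitely many jumps, and varying $u$ fills each jump. The expectation therefore takes every value in $[\mathbb E\min\mathcal T,\mathbb E\max\mathcal T]$. This interval contains every $x_i$.

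Choose $(a_i,u_i)$ with $\mathbb EP(a_i,u_i)=x_i$, using the same pair for equal values of $x_i$. These pairs are nondecreasing in $i$, so $y_i'=P(a_i,u_i)$ is nondecreasing too. Finally, $y_i'$ and $y_i$ have the same mean, and $|y_i'-a_i|\le|y_i-a_i|$. Hence $\operatorname{Var}y_i'\le\operatorname{Var}y_i$. ∎

Let $q^{(m)}$ be the average of $m$ independent copies of $y'$. As a sequence indexed by $i$, it satisfies

$$q^{(m)}\text{ has at most }m(k-1)\text{ jumps},\qquad \mathbb Eq^{(m)}=x,\qquad\mathbb E\|q^{(m)}-x\|^2\le V/m. \tag{2}$$

Taking $m=\lceil\kappa\rceil$ gives the first term of $K_{\rm learn}$.

### A.2 Learned Tables: The Dimension-Dependent Bound

If $V=0$, take $\tilde q=x$. Otherwise, fix the table of an outcome $y$ with $\|y-x\|^2\le V$. Let $\rho_i$ be the distance from $x_i$ to its nearest centroid in this table, so that $\sum_i\rho_i^2\le V$. Splitting each Voronoi cell at its centroid partitions the line into at most $2k$ intervals, which we call *rays*.

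Set $r_j=2^j\sqrt{V/d}$ and $J=\lceil\frac12\log_2(d/k)\rceil$. At most $k$ coordinates have $\rho_i>r_J$, and we keep these exactly. Divide the rest of each ray into *shells*: shell $0$ has $\rho\le r_0$, and shell $j\in\{1,\dots,J\}$ has $r_{j-1}<\rho\le r_j$.

A shell of index $j$ containing $n$ coordinates has *weight* $nr_j^2$. There are $P\le2k(J+1)$ nonempty shells. Their total weight is at most $dr_0^2+4\sum_i\rho_i^2\le5V$.

**Lemma 2.** *For every $\tau>0$, at most $7k+48\sqrt{kV/\tau}$ shells have weight at least $\tau$.*

*Proof.* On each ray, group these shells into consecutive triples, leaving at most two over. If there are $R$ triples in total, there are at most $3R+4k$ such shells.

Consider a triple whose outermost shell has index $j$. Its innermost and outermost shells each contain at least $\tau/r_j^2$ coordinates, and they are at least $r_j/4$ apart. Any real number is thus at distance at least $r_j/8$ from one of these two shells. So a vector that is constant on the index interval spanned by the triple has squared distance at least $\tau/64$ from $x$ on that interval.

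The $R$ index intervals are disjoint. By (2), $q^{(m)}$ is constant on at least $R-mk$ of them, so

$$(R-mk)\tau/64\le V/m.$$

Taking $m=\lceil8\sqrt{V/(k\tau)}\rceil$ gives $R\le k+16\sqrt{kV/\tau}$. ∎

Sort the weights as $w_1\ge\dots\ge w_P$. Lemma 2 with $\tau=w_l$ gives $w_l\le96^2kV/l^2$ for $l>14k$. Applying Hölder's inequality to the first $14k$ weights, we obtain

$$W:=\sum_l w_l^{1/3}\le(14k)^{2/3}(5V)^{1/3}+3(96^2kVP)^{1/3}.$$

Thus $W^3=O(k^2(J+1)V)$.

Cut shell $l$ into $m_l=\lceil w_l^{1/3}\sqrt{\kappa W/V}\rceil$ equal pieces, and round its coordinates stochastically to the endpoints of those pieces. The total variance is at most $\sum_l w_l/m_l^2\le V/\kappa$. The number of values used is at most

$$k+2P+\sqrt{\kappa W^3/V}=O\big(k(J+1)+k\sqrt{\kappa(J+1)}\big).$$

If $J+1\le\kappa$, this is $O(k\sqrt{\kappa(J+1)})$. If $J+1>\kappa$, Section A.1 already gives that bound. This proves the second term of $K_{\rm learn}$.

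### A.3 Supplied Tables

Let $a\le x_i\le b$, where $a,b$ are consecutive centroids. Since $(y_i-a)(y_i-b)\ge0$, we have $\operatorname{Var}y_i\ge(x_i-a)(b-x_i)$.

Rescale each of the $k-1$ gaps to $[-1,1]$. It suffices to round every $x=\cos\vartheta$, $\vartheta\in[0,\pi]$, without bias and with variance at most $(1-x^2)/\kappa$. All roundings in a gap must use a common random set of $\pi\sqrt{\kappa/12}+O(\kappa^{1/6})$ values.

*Near the endpoints.* If $\vartheta\in[\varphi-\alpha,\varphi+\alpha]\subset[0,\pi]$, stochastic rounding to $\cos(\varphi\pm\alpha)$ has variance

$$(1-x^2)\sin^2\alpha-(x\cos\alpha-\cos\varphi)^2\le\alpha^2(1-x^2).$$

An angular grid with spacing at most $2/\sqrt\kappa$ therefore works. For bounded $\kappa$, use it everywhere. For large $\kappa$, use it only where $\vartheta$ is within $\kappa^{-1/3}$ of $0$ or $\pi$. This takes $O(\kappa^{1/6})$ values.

*In the interior.* Use a uniformly shifted angular grid with spacing $h\le\sqrt{12/\kappa}$. The grid angle nearest to $\vartheta$ is $\vartheta+U$, with $U$ uniform on $[-h/2,h/2]$. Output $\cos(\vartheta+U)/s$, where $s=\mathbb E\cos U\ge1-h^2/24$.

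By the symmetry of $U$, the output has mean $x$ and variance

$$\frac{\sin^2\vartheta\ \mathbb E\sin^2U+\cos^2\vartheta\operatorname{Var}(\cos U)}{s^2}
\le\frac{h^2\sin^2\vartheta/12+h^4/320}{s^2}.$$

Here $\sin\vartheta\ge\kappa^{-1/3}/2$, so the variance is at most $\frac{h^2}{12}(1-x^2)(1+O(\kappa^{-1/3}))$. A spacing $h=\sqrt{12/\kappa}\,(1-O(\kappa^{-1/3}))$ meets the requirement. It uses at most $\pi/h+2=\pi\sqrt{\kappa/12}+O(\kappa^{1/6})$ values. ∎

## Appendix B: Proof of Theorem 1

Let $\nu_0=\delta_{x_0}$ and $\nu_{t+1}=(1-\gamma)\nu_t+\gamma\delta_{y_t}$. Then $\nu_t$ is supported on $S$ and has mean $x_t$. Write $V_t$ for its total variance. The function $h=f-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. Define

$$\Psi_t=f(x_t)+\frac\mu2V_t=h(x_t)+\frac\mu2\mathbb E_{\nu_t}\|y\|^2,\qquad E_t=\Psi_t-f^*.$$

Put $z_t=x_t-\nabla f(x_t)/\mu$ and

$$\ell_t(y)=h(x_t)+\langle\nabla h(x_t),y-x_t\rangle+\frac\mu2\|y\|^2.$$

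Then $\ell_t\le f$, and $\ell_t$ equals $\frac\mu2\|y-z_t\|^2$ plus a constant. Hence $y_t$ minimizes $\ell_t$ on $S$, and $\ell_t(y_t)\le\min_Sf$. Smoothness of $h$ gives

$$\Psi_{t+1}\le(1-\gamma)\Psi_t+\gamma\ell_t(y_t)+\frac{L\gamma^2}2\|y_t-x_t\|^2.$$

Since $y_t$ is a projection, $\|y_t-z_t\|^2\le\mathbb E_{\nu_t}\|y-z_t\|^2=\|x_t-z_t\|^2+V_t$. Together with $\|\nabla f\|^2\le2L(f-f^*)$, this yields

$$\|y_t-x_t\|^2\le4\big(\|x_t-z_t\|^2+V_t\big)\le\frac{8\kappa}\mu E_t.$$

Therefore

$$E_{t+1}\le(1-\gamma+4\kappa^2\gamma^2)E_t+\gamma\Delta(S)=\big(1-\gamma(1-\varepsilon/2)\big)E_t+\gamma\Delta(S).$$

Iterating gives $E_T\le(1+\varepsilon)\Delta(S)+e^{-\gamma T/2}E_0$.

The output $q$ minimizes over $\mathcal Q_K$ the function

$$u(q')=f(x_T)+\langle\nabla f(x_T),q'-x_T\rangle+\frac L2\|q'-x_T\|^2\ \ge\ f(q').$$

Apply Proposition 1 to $\nu_T$ to obtain $\tilde q$. Then

$$f(q)\le u(q)\le\mathbb Eu(\tilde q)\le f(x_T)+\frac{LV_T}{2\kappa}=\Psi_T.\qquad∎$$

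## Appendix C: The Common Reduction

We use Theorem 2.1 of Briët, Regev, and Saket (2015), which is due to Guruswami et al. (2012).

**Smooth Label Cover.** For every $\zeta>0$ there is $t$ such that, for every $\chi>0$, there are $R,R'$ for which the following problem is NP-hard. The input is a regular graph $(\mathcal V,\mathcal E)$ with a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling of $\mathcal V$ by $[R]$ satisfies an edge if its two labels have the same image. One must distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:

- Every fiber of every map has size at most $t$.
- For each $v$ and $i\ne j$, we have $\Pr_{e\ni v}[\pi_{ev}(i)=\pi_{ev}(j)]\le\chi$.
- A set of $\beta|\mathcal V|$ vertices spans at least $\beta^2|\mathcal E|/2$ edges.

The next lemma is their decoding argument, included for completeness.

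**Lemma 3.** *Fix $M\ge1$ and $\beta\in(0,1)$. For some constant $R$, it is NP-hard to distinguish the following cases for a rational linear subspace $\mathcal H\subset(\mathbb R^R)^{\mathcal V}$.*

- *YES: for some $a\in\mathcal H$, every $a_v$ is a standard basis vector.*
- *NO: for every $a\in\mathcal H$, fewer than $\beta|\mathcal V|$ vertices have both $\|a_v\|_2\le M$ and $\|a_v\|_\infty>\beta$.*

*Proof.* Put $s=16M^2/\beta^2$, $\zeta=\beta^2/(4s^2)$, and $\chi=\beta^2/(4s^2t^4)$. Define $\mathcal H$ by the equations

$$\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad(e=uv,\ j\in[R']).$$

A satisfying labeling gives the YES case.

Suppose some $a\in\mathcal H$ has a set $\mathcal V_0$ of at least $\beta|\mathcal V|$ vertices with both stated properties. For $v\in\mathcal V_0$, let

$$A_v=\{i:|a_v(i)|\ge\beta/4\},\qquad A_v'=\{i:|a_v(i)|\ge\beta/(4t)\}.$$

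These sets have sizes at most $s$ and $st^2$. At least $(\beta^2/2-\chi s^2t^4)|\mathcal E|=\beta^2|\mathcal E|/4$ edges inside $\mathcal V_0$ have both maps injective on the respective sets $A'$.

On such an edge $uv$, a fiber containing an entry of $a_u$ of magnitude above $\beta$ has a sum of magnitude at least $3\beta/4$. The corresponding fiber at $v$ then contains an entry of magnitude at least $\beta/2$. Independent uniform labels from $A_u$ and $A_v$ therefore satisfy the edge with probability at least $s^{-2}$. So some labeling satisfies at least a $\zeta$ fraction of the edges. ∎

A *gadget* is a nonconstant random vector $Y\in\mathbb Q^n$ with finite support and rational probabilities. Write $\bar Y$ for its mean and $v_Y=\mathbb E\|Y-\bar Y\|^2$. Let $Z$ be a centered Gaussian vector with the same covariance as $Y$.

**Lemma 4.** *Fix a gadget, an integer $\kappa\ge2$, $M\ge3$, and $\eta_0>0$. Fix a uniformly bounded, uniformly Lipschitz family $\mathcal F$ of nonnegative functions on $\mathbb R^n$. There is a polynomial-time reduction from an NP-hard problem that outputs an integer $B$ and a $\kappa$-quadratic $g$ on $(\mathbb R^n)^B$, minimized at $w=(\bar Y,\dots,\bar Y)$. With $\theta=Bv_Y$, it has these properties.*

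- *YES: $g(y)=\theta$ for some $y$ whose blocks all lie in the support of $Y$.*
- *NO: for every $q$ with $g(q)\le2\theta$, there is $x$ with $(\kappa-1)\|q-x\|^2\le g(q)$ and*

$$\frac1B\sum_{b=1}^B\Phi(x_b)\ge\Big(1-\frac4{M^2}\Big)\inf_{0\le\sigma\le M}\mathbb E\Phi(\bar Y+\sigma Z)-\eta_0\qquad\text{for all }\Phi\in\mathcal F.$$

*Proof.* Let $Y_1,Y_2,\dots$ be independent copies of $Y$. There is $\beta>0$ such that, for every finite vector $a$ with $\|a\|_2\le M$ and $\|a\|_\infty\le\beta$, and every $\Phi\in\mathcal F$,

$$\Big|\mathbb E\Phi\Big(\bar Y+\sum_ia_i(Y_i-\bar Y)\Big)-\mathbb E\Phi(\bar Y+\|a\|_2Z)\Big|\le\eta_0/2. \tag{3}$$

Otherwise, take counterexamples with $\|a\|_\infty\to0$ and $\|a\|_2\to\sigma$. By the Lindeberg–Feller theorem, both arguments of $\Phi$ converge in law to $\bar Y+\sigma Z$. Weak convergence is uniform over bounded Lipschitz families, which gives a contradiction. Decrease $\beta$ so that $\beta<1$ and $\beta\sup_{\mathcal F}\|\Phi\|_\infty\le\eta_0/2$, and apply Lemma 3.

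Realize $Y$ on a finite uniform probability space $\Omega$. Index blocks by $(v,\omega)\in\mathcal V\times\Omega^R$, so that $B$ is linear in $|\mathcal V|$. Let $\mathcal A$ be the affine space of vectors with blocks

$$x_{v,\omega}=\bar Y+\sum_{i=1}^Ra_v(i)\big(Y(\omega_i)-\bar Y\big),\qquad a\in\mathcal H.$$

This space contains $w$. Define

$$g(q)=\|q-w\|^2+(\kappa-1)\operatorname{dist}(q,\mathcal A)^2.$$

This is a $\kappa$-quadratic, computable in polynomial time. In the YES case, $\mathcal A$ contains a point $y$ whose blocks have exactly the empirical law of $Y$. Then $g(y)=\theta$.

In the NO case, let $x$ be the projection of $q$ onto $\mathcal A$, with coefficients $a$. Then $\|x-w\|^2\le2g(q)\le4\theta$. Also, $\|x-w\|^2$ equals $\theta$ times the average of $\|a_v\|_2^2$. So at most a $4/M^2$ fraction of the vertices have $\|a_v\|_2>M$. By Lemma 3, inequality (3) applies to at least a $1-4/M^2-\beta$ fraction of the vertices. Averaging over them and using $\Phi\ge0$ proves the claim. ∎

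## Appendix D: Proof of Theorem 2

The gadget activates one of $N$ scales, so each block needs only two centroids. Its Gaussian counterpart is spread over all $N$ scales.

**Parameters.** Let $c_1=2^{-21}$, $\Lambda=64$, and

$$N=\Big\lfloor\min\Big\{c_1\kappa,\ \frac{\log_2D}{24}\Big\}\Big\rfloor,\qquad r=\big\lfloor\sqrt{c_1\kappa/N}\big\rfloor.$$

For large $\kappa_0$ we have $N\ge2$ and $r\ge1$. Since $r\le\sqrt D$ and $\Lambda^{2N}\le\sqrt D$,

$$r\Lambda^{2N}\le D,\qquad Nr^2\le c_1\kappa,\qquad Nr=\Omega\big(\min\{\kappa,\sqrt{\kappa\log D}\}\big). \tag{4}$$

**The gadget.** Put $u_i=\frac14+\frac i{2r}$ for $i\in[r]$. Draw $J$ uniformly from $[N]$, and independent Bernoulli variables $\epsilon_i$ with means $u_i$. For each $(j,i)\in[N]\times[r]$, include $\Lambda^{2(N-j)}$ identical coordinates equal to

$$Y_{j,i}=\Lambda^j\,\mathbf 1\{J=j\}\,\epsilon_i.$$

Pad with zeros to dimension $n=2D$. Every outcome has at most two distinct entries, and $v_Y\le r\Lambda^{2N}$.

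Let $\#(q)$ denote the number of distinct entries of $q$. Set $\lambda=\Lambda^{2N}/(256N^2r^2)$ and

$$\Phi(x)=\min_{q\in\mathbb R^n}\big\{\#(q)+\|q-x\|^2/\lambda\big\}.$$

This function is at most $n$. It is Lipschitz because it is the minimum over $l\le n$ of $l+\min\{n,\operatorname{dist}(x,\mathcal Q_l)^2/\lambda\}$.

**Lemma 5.** *For every $\sigma\ge0$, we have $\mathbb E\Phi(\bar Y+\sigma Z)\ge Nr/288$.*

*Proof.* Let $p=1/N$ and $\rho=p+\sigma\sqrt p$. Fix $j$ and divide the coordinates of scale $j$ by $\Lambda^j$. Comparing means and covariances shows that their joint law is that of

$$X_i=u_iA+s_iG_i,\qquad A=p+\sigma\sqrt{p(1-p)}\,G_0,\qquad s_i=\sigma\sqrt{pu_i(1-u_i)},$$

where $G_0,\dots,G_r$ are independent standard Gaussians. Copies of a coordinate remain identical.

Condition on a value $G_0\in[1,2]$. This range has probability above $1/8$, and on it $A\in[\rho/2,2\rho]$. If also $G_i\in[0,1]$, which has probability above $1/3$, then $X_i$ lies in the window $[\rho/8,2\rho]$.

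Partition the line into half-open cells $I$ of length $\rho/r$. Let $n_I$ count the $X_i$ that lie in both $I$ and the window. Then $\sum_I\mathbb En_I\ge r/3$.

The means $u_iA$ are at least $\rho/(4r)$ apart, so any translate of $I$ contains at most four of them. For $\sigma>0$, the density of $s_iG_i$ is at most $2/\sqrt3$ times the density of $\mathcal N(0,\sigma^2p/4)$. Hence $\mathbb En_I\le8/\sqrt3<5$. This bound also holds for $\sigma=0$.

Conditional independence gives $\mathbb En_I^2\le6\,\mathbb En_I$, so $\Pr[n_I>0]\ge\mathbb En_I/6$ by Cauchy–Schwarz. Removing the conditioning, the expected number of occupied cells is at least $r/144$. Keep the occupied cells of the more frequent parity, and select one counted point from each. The selected points are at least $\rho/r$ apart, and their expected number is at least $r/288$.

Do this at every scale and undo the normalization. Surround each selected point of scale $j$ by an open interval of radius $\Lambda^j\rho/(16r)$. These intervals are disjoint within a scale. They are also disjoint across scales, because those of scale $j$ lie between $\Lambda^j\rho/16$ and $33\Lambda^j\rho/16$.

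Now fix any $q$. Each interval either contains a value of $q$, or the copies of its coordinate contribute at least

$$\Lambda^{2(N-j)}\big(\Lambda^j\rho/(16r)\big)^2\ge\lambda$$

to the squared error. Thus $\Phi$ is at least the number of selected points. ∎

**The reduction.** Apply Lemma 4 with $\mathcal F=\{\Phi\}$ and $M=3$. Take $\eta_0$ small enough that $\frac59\cdot\frac{Nr}{288}-\eta_0\ge\frac{Nr}{600}$.

Let $o$ equal $b\Gamma$ on every coordinate of block $b$, where $\Gamma=\lceil\Lambda^N+2\sqrt{2\theta}\rceil+1$. Set $f(q)=g(q-o)$ and $k=2B$, so that $d=Dk$. In the YES case, $y+o\in\mathcal Q_k$ has loss $\theta$.

In the NO case, suppose $f(q)\le2\theta$. Every entry of $q-o$ is within $\sqrt{2\theta}$ of $[0,\Lambda^N]$, so different blocks of $q$ share no value. Let $x$ be the vector that Lemma 4 provides for $q-o$. Then

$$\frac{Nr}{600}\le\frac{\#(q)}B+\frac{\|q-o-x\|^2}{B\lambda}
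\le\frac{\#(q)}B+\frac{2v_Y}{(\kappa-1)\lambda}
\le\frac{\#(q)}B+\frac{1024N^2r^3}\kappa.$$

By (4), the last term is at most $Nr/1200$. Hence $\#(q)\ge kNr/2400$. By (4) again, this exceeds $K$ when $c$ is a small enough absolute constant. ∎

## Appendix E: Proof of Theorem 3

To obtain the sharp constant, we need a distribution that is extremal for Section A.3 and remains hard to cluster under Gaussian noise.

For finite $A\subset(-1,1)$, let $\psi_A(x)$ be the squared distance from $x$ to $A\cup(\mathbb R\setminus(-1,1))$. This function is $2$-Lipschitz and at most $1$. Let $G$ be a standard Gaussian.

**Lemma 6.** *For every $\eta\in(0,1)$ and $M\ge3$, there are a constant $K_0\ge1$ and a random variable $u$, independent of $G$ and compactly supported in $(-1,1)$, such that for all $\sigma\in[0,M]$ and all finite $A\subset(-1,1)$,*

$$\mathbb E\,\psi_A\big(u+\sigma\sqrt{1-u^2}\,G\big)\ge(1-\eta)\frac{\pi^2\,\mathbb E(1-u^2)}{12(|A|+K_0)^2}. \tag{5}$$

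*Proof.* Both sides are linear in the law of $u$, so we construct a finite measure and normalize it at the end. Choose $\alpha\in(0,1)$ with $(1-\alpha)^4/(1+\alpha)\ge1-\eta$.

*The main part.* Use the density $p(u)=(1-u^2)^{-3/2}$ on $[-b,b]$. It satisfies

$$\int p^{1/3}=\int(1-u^2)\,p=2\arcsin b=:I.$$

Choose $b<1$ so that $I^2>(1-\alpha)\pi^2$. Let $e_j$ be the least squared quantization error of $p$ with $j$ points. For a compactly supported density, Zador's theorem states that $j^2e_j\to(\int p^{1/3})^3/12$ (Graf and Luschgy 2000, Theorem 6.2). So there is an integer $K_1\ge2$ with

$$e_{j+2}\ge e_{j+K_1}\ge(1-\alpha)\frac{\pi^2I}{12(j+K_1)^2}\qquad\text{for all }j\ge0.$$

*Small noise.* Choose $t_0>0$ so that, for $|t|\le t_0$, the map $g_t(u)=u+t\sqrt{1-u^2}$ sends $[-b,b]$ into $(-1,1)$ and has derivative at least $1-\alpha$. Clamp the points of $A\cup\{\pm1\}$ to the image of $g_t$, which does not increase their distance from any point of that image. Pulling them back through $g_t$ shows that

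$$\int\psi_A(g_t(u))\,p(u)\,du\ge(1-\alpha)^2e_{|A|+2}.$$

Choose $\sigma_0\in(0,1)$ with $\Pr[|\sigma_0G|\le t_0]\ge1-\alpha$. For $\sigma\le\sigma_0$, the main part contributes at least

$$(1-\alpha)^4\frac{\pi^2I}{12(|A|+K_1)^2}. \tag{6}$$

*Large noise.* For $s=1,\dots,N$, let $h_s=2^{-s}$ and add an atom of mass $\alpha I/(Nh_s^2)$ at $u_s=-\sqrt{1-h_s^2}$. For every $N$, the integral of $1-u^2$ becomes $(1+\alpha)I$.

The intervals $I_s=(-1+h_s,-1+2h_s)$ are disjoint, and $I_s$ lies within $2h_s$ of $u_s$. For $\sigma\in[\sigma_0,M]$, the density of $u_s+\sigma h_sG$ on $I_s$ is therefore at least $c_2/h_s$, where

$$c_2=e^{-2/\sigma_0^2}/(M\sqrt{2\pi}).$$

If $I_s$ contains $j_s$ points of $A$, then $\int_{I_s}\psi_A\ge h_s^3/(12(j_s+1)^2)$. By convexity, the atoms contribute at least

$$\frac{c_2\alpha I}{12N}\sum_{s=1}^N\frac1{(j_s+1)^2}\ge\frac{c_2\alpha N^2I}{12(|A|+N)^2}. \tag{7}$$

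The constant $c_2$ does not depend on $N$, so we may choose $N$ with $c_2\alpha N^2\ge\pi^2$. With $K_0=\max\{K_1,N\}$, bounds (6) and (7) give (5). ∎

**The gadget.** Take $\eta=\delta/4$ and $M\ge3$ with $4/M^2\le\eta$. Lemma 6 then gives a constant $K_0$ that depends only on $\delta$.

Now fix $k$ and $\kappa$, and hence $K$. Approximate the law of $u$ weakly by the uniform distribution on a finite list of rationals $u_1,\dots,u_m\in(-1,1)$. The functions $u\mapsto\mathbb E_G\psi_A(u+\sigma\sqrt{1-u^2}G)$ are uniformly bounded and equicontinuous. For $|A|\le K$, the right side of (5) is bounded away from zero. A fine enough approximation therefore preserves (5) for all such $A$, with $1-2\eta$ in place of $1-\eta$.

Let $Y$ have independent coordinates $Y_{l,i}\in\{2l-2,2l\}$ with means $2l-1+u_i$, for $l\in[k-1]$ and $i\in[m]$. Then $v_Y=(k-1)\sum_i(1-u_i^2)$.

For $A\subset\mathbb R$ with $|A|\le K$, put $A_l=(A-2l+1)\cap(-1,1)$ and

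$$\Phi_A(x)=\sum_{l,i}\psi_{A_l}(x_{l,i}-2l+1).$$

These functions are uniformly bounded and uniformly Lipschitz. Since $\sum_l|A_l|\le K$, inequality (5) and convexity give, for all $\sigma\in[0,M]$,

$$\mathbb E\Phi_A(\bar Y+\sigma Z)\ge(1-2\eta)\,\tau v_Y,\qquad \tau:=\frac{\pi^2}{12\big(K/(k-1)+K_0\big)^2}.$$

**The reduction.** Apply Lemma 4 to the family $\{\Phi_A\}$ with $\eta_0=\eta\tau v_Y$, and set $f=g$. In the YES case, a point of $\mathcal C^d$ has loss $\theta$.

In the NO case, let $q\in\mathcal Q_K$ have table $A$. If $f(q)>2\theta$, there is nothing to prove. Otherwise Lemma 4 provides $x$, and $\Phi_A(x_b)\le\|q_b-x_b\|^2$ for every block $b$. Therefore

$$\frac{f(q)}\theta\ge(\kappa-1)(1-4\eta)\tau
\ge\frac{(1-\delta)(\kappa-1)\pi^2}{12\big((1-\delta)\pi\sqrt{\kappa/12}+K_0\big)^2}.$$

The right side does not depend on $k$, and it tends to $1/(1-\delta)>1+\delta$ as $\kappa\to\infty$. Hence $f(q)>(1+\delta)\theta$ for all $\kappa\ge\kappa_0(\delta)$. ∎
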